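# Stochastic bandits with adversarial corruptions and imperfect coins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with adversarial corruptions when the learner's coins are slightly imperfect. Lykouris, Mirrokni and Paes Leme showed that polylogarithmic regret on stochastic inputs is compatible with regret linear in the total corruption $C$. Their algorithm and its successors sample arms with exactly prescribed probabilities. We show that no algorithm can keep the linear guarantee under any constant imperfection of the coins.

Suppose each coin, given the earlier ones, lands heads with probability between $\frac12-\gamma$ and $\frac12+\gamma$. Then polylogarithmic stochastic regret forces regret $\widetilde\Omega(\min\{T,C^{\theta}\})$, where
$$\theta=\frac{\log(1/2-\gamma)}{\log(1/2+\gamma)}>1 .$$
This holds for two arms, for pseudo-regret, and for known $C$. A smaller superlinear exponent is necessary even when the coins are perfectly fair and the adversary can only predict them slightly. One algorithm, which knows neither $C$ nor $\gamma$, attains both exponents. Up to logarithmic factors, we determine the trade-off between stochastic regret, corruption and the number of arms.

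## 1 Introduction

A stochastic bandit algorithm has no need for randomness. This changes when an adversary may corrupt some of the rewards. A learner with small regret can afford only a few pulls of an arm that looks bad. If the adversary knows when those pulls will happen, she can corrupt exactly those rounds and hide the best arm at almost no cost.

Lykouris, Mirrokni and Paes Leme [LMP18] overcame this by subsampling. A layer of their algorithm that is selected with probability $1/C$ receives only constant corruption in expectation. Their regret is polylogarithmic on stochastic inputs and grows linearly with $C$. They asked whether the linear dependence can be improved by allowing a higher power of the logarithm or by passing to pseudo-regret. With ideal coins, the answer for pseudo-regret is yes [ZS21].

In this paper we ask how far these guarantees extend when the coins are not ideal. We have two situations in mind.

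**Biased coins.** A physical generator, or one that has been tampered with, produces bits that are neither independent nor exactly uniform. The standard model is due to Santha and Vazirani [SV86]: each bit has bias at most $\gamma$ given the earlier ones. Such bits suffice to simulate randomized polynomial time, and a learner may toss as many as it likes. One might expect them to cost only a constant factor.

**Predictable coins.** The coins may be exactly uniform while the adversary holds side information that predicts each next coin with a small advantage. In click fraud, for example, a bot may learn something correlated with the platform's random draw before it decides whether to act. No test of the coins can reveal this.

### 1.1 Our contribution

**Our model.** We change only the way arms are drawn in the protocol of [LMP18]. The learner specifies a map from coin tosses to arms. Given the past, each coin takes each value with probability at least $\beta$. Given also the adversary's side information, it takes each value with probability at most $\alpha$. The adversary still commits to her corruption before the coins are tossed. Biased coins correspond to $\beta=1-\alpha$, predictable coins to $\beta=\frac12$, and ideal coins to $\alpha=\beta=\frac12$. The results depend on two numbers:
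$$\theta=\frac{\log\beta}{\log\alpha},\qquad h=\log_2\frac1\alpha .$$

**Our results.** Consider $K$ arms and an algorithm with stochastic regret $R$. The main result (Theorem 2 in Section 4) is that corruption $C$ forces regret of order
$$R\cdot\left(\frac{K^{1-h}\,C}{R}\right)^{\theta}, \tag{1}$$
once the ratio in parentheses is large and provided the horizon is long enough. Theorem 1 in Section 3 attains (1) up to logarithmic factors, with high probability. We highlight three consequences.

- **Linear degradation is impossible.** With polylogarithmic stochastic regret, the optimal dependence on the corruption is $\widetilde\Theta(C^\theta)$. The exponent is about $1.06$ for 51/49 coins and $1.79$ for 60/40 coins. It is about $1.36$ for fair coins that can be predicted 60% of the time.
- **Neither relaxation proposed in [LMP18] helps.** The lower bound holds for pseudo-regret and for every power of the logarithm. Corruption $\widetilde O(T^{1/\theta})$ already forces regret $\Omega(T)$.
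- **Known corruption costs a power of $K$.** If the learner knows $C$ and we place no restriction on its stochastic regret, the optimal corruption term is $\widetilde\Theta(K^{1-h}C)$ (Corollary 1).

For predictable coins, the hypothesis of the lower bound concerns only the algorithm's stochastic regret with ideal coins. It therefore applies to the existing algorithms, however they convert coins into samples.

**Our techniques.** A run of $k$ heads can have any probability between $\beta^k$ and $\alpha^k$, and $\beta^k=(\alpha^k)^\theta$. Suppose the learner explores after such a run. The adversary can make exploration rare in the rounds she leaves alone and far more frequent in the rounds she corrupts.

There are two obstacles to making this a lower bound. The learner may use an arbitrary event in place of a run. It also sees its own coins, so it can trust only those explorations whose coins look unaffected. Lemma 3 removes both obstacles. For every event, it constructs two sources that give the event probabilities $u$ and $u^\theta$, for some $u$, and that have the same conditional distribution on it. Lemma 4 treats $K$ events at once without revealing which arm is under attack.

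The algorithm cannot use importance weights, since it does not know its own sampling probabilities. It explores after runs of heads, and shortens the required run until enough samples arrive.

### 1.2 Related work

Write $H=\sum_{a\ne a^\star}1/\Delta(a)$ for the sum of the inverse gaps. The regret bound of [LMP18] is $\widetilde O(H+KCH)$, and its linear lower bound adapts an argument of Auer and Chiang [AC16]. Gupta, Koren and Talwar [GKT19] reduced the corruption term to $O(KC)$, and Hu and Chen [HC25] removed the factor $K$ in expectation. Zimmert and Seldin [ZS21] obtained pseudo-regret $O(H\log T+\sqrt{CH\log T})$, and Ito [Ito21] proved lower bounds of square-root type. For Gaussian rewards, Jin and Zhou [JZ27] combined the Lai–Robbins constant with an $O(C)$ term. They also showed that the coefficient of $C$ is at least $2$ for regret on the uncorrupted means. All of these results assume ideal coins, and none is affected in that model.

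An adversary who sees the chosen arm is much stronger. Logarithmic corruption then defeats algorithms with logarithmic regret [JLMZ18, LS19, HZZG22], and known corruption costs order $KC$ [W+24]. As in those lower bounds, our adversary makes one instance imitate another. The new difficulty is to do so without seeing the arm. Formula (1) approaches their behavior as $\alpha\to1$.

No deterministic procedure extracts a better bit from a Santha–Vazirani source [SV86]. These sources suffice for randomized polynomial time [VV85, CG88] and for some differentially private mechanisms [DLMV12], but not for many cryptographic tasks [DOPS04, ACMPS14]. Related tampering attacks on training data appear in [MM17]. Induction on the tree of coin tosses goes back to [SV86]. Beigi, Etesami and Gohari [BEG17] study the smallest and largest probabilities that such sources can give an event. We need in addition that the sources agree conditionally on the event. We know of no earlier regret bounds for corrupted bandits with these sources.

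Our algorithm borrows subsampling from [LMP18], and epochs driven by estimated gaps from [GKT19]. Filling an epoch with the empirically best arm is as in [HC25]. The normalization of the accuracies is modeled on Tsallis-INF [ZS21].

## 2 Model

**Imperfect coins.** Let $M$ be a finite nonnegative measure on $\{0,1\}^d$. Write $|M|$ for its total mass, and $M(\sigma)$ for the mass of the strings with prefix $\sigma$. We call $M$ *$v$-balanced* if
$$M(\sigma0)\ge vM(\sigma)\quad\text{and}\quad M(\sigma1)\ge vM(\sigma)$$
for every $\sigma$ of length less than $d$. Nonnegative combinations of $v$-balanced measures are $v$-balanced. The $(\frac12-\gamma)$-balanced distributions are the Santha–Vazirani sources of bias $\gamma$.

We fix $0<1-\alpha\le\beta\le\frac12$ and put $s=1-1/\theta$. Then
$$\alpha=2^{-h}=\beta^{1/\theta},\qquad h\theta\ge1,\qquad \beta^s=\beta/\alpha .$$

**Corrupted stochastic bandits.** There are $K$ arms and $T$ rounds, with $2\le K\le T$. Arm $a$ has an unknown reward distribution on $[0,1]$ with mean $\mu(a)$. We assume a unique optimal arm $a^\star$, write $\Delta(a)=\mu(a^\star)-\mu(a)$, and let $\Delta_{\min}$ be the smallest positive gap. Round $t$ proceeds as follows.

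1. The learner chooses a finite $d$ and a rule $f^t:\{0,1\}^d\to[K]$, as a function of its past coins and observed rewards.
2. The adversary chooses a $\beta$-balanced distribution $P^t$ and writes it as a finite mixture of $(1-\alpha)$-balanced distributions. One component is drawn according to the mixture weights and is revealed only to her.
3. Stochastic rewards $r^t_{\mathcal S}(a)$ are drawn, independently of everything so far. The adversary sees them and chooses rewards $r^t(a)\in[0,1]$.
4. Coins $\omega^t$ are drawn afresh from the selected component. The learner sees them, plays $a^t=f^t(\omega^t)$, and observes $r^t(a^t)$.

As in [LMP18], the adversary knows all earlier realizations and the learner's current sampling rule, and the distribution of $a^t$ is fixed before the rewards are drawn. Let $c^t=\max_a|r^t(a)-r^t_{\mathcal S}(a)|$. An instance is *$C$-corrupted* if $\sum_tc^t\le C$ always. For $\alpha=\beta=\frac12$ this is the model of [LMP18], with dyadic sampling probabilities.

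**Regret notions.** The regret and the pseudo-regret are, respectively,
$$\max_a\sum_t\big(r^t(a)-r^t(a^t)\big)\qquad\text{and}\qquad\max_a\mathbb E\sum_t\big(r^t(a)-r^t(a^t)\big).$$
We also use the total gap $\Gamma=\sum_t\Delta(a^t)$. Tildes hide powers of $\log T$ and constants that depend on $\alpha$ and $\beta$.

## 3 The upper bound: Gated Exploration

The algorithm has a confidence parameter $\delta\in(0,1)$ and an exploration budget $R\ge1/\log_2T$. Set
$$J=\lceil\log_2T\rceil+3,\qquad \ell=\ln(5KT/\delta),\qquad L=5000\,\ell .$$
The analysis also uses a quantity that the algorithm does not know:
$$B=J^3R\left(\frac{1600\,K^{1-h}C}{R}\right)^{\theta}.$$

### 3.1 Sampling with unknown probabilities

Suppose we want to estimate the arms in a set $G$ to accuracy $\epsilon$ within about $N$ rounds.

**Shrinking gates.** We explore only when the first $k$ coins are all heads. A long gate admits little corruption, but biased coins may keep it closed. We therefore start with a long gate and shorten it on a fixed schedule.

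**Stopping halfway.** Further coins choose the arm to explore. The adversary can favor some arms, so we remove each arm once it has enough samples. When few arms remain, however, each becomes easier to target. We therefore stop when half of the arms are done and start afresh on the rest, with a larger quota per arm.

> **Algorithm 1: Pass$(G,\epsilon,N,\text{leader})$**
>
> 1. Set $n=\lceil L/\epsilon^2+R/(|G|\epsilon)\rceil$, $\;b=\lfloor\log_2\lceil|G|/2\rceil\rfloor$ and $\tau=\lfloor N/J^3\rfloor$. An arm is *full* once it has $n$ samples in this pass.
> 2. Use the gate lengths $k=J,J-1,\dots,1$ for $\tau$ rounds each, and $k=0$ afterwards.
> 3. In each round, toss $k+b$ coins. If the first $k$ are all heads, use the other $b$ to index one of the first $2^b$ arms of $G$ that are not full, play it, and record the sample. Otherwise play the leader and discard the observation.
> 4. Stop as soon as $\lceil|G|/2\rceil$ arms are full. Return their sample means.

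Step 3 is well defined, because at least $\lfloor|G|/2\rfloor+1\ge2^b$ arms are not full while the pass runs.

**Lemma 1.** *Consider a pass with $\epsilon\le2$ and $N\le T$ on a $C$-corrupted instance. Given the history at its start, with probability at least $1-(3K+1)e^{-\ell}$, every returned mean satisfies*
$$|\widetilde\mu(a)-\mu(a)|\le\frac{\epsilon}{48}+\frac BN .$$

*Proof sketch.* The pass ends by the time $\tau\beta^k$ is comparable to $|G|n$. Until then, a corrupted round reaches a given arm with probability at most $\alpha^{k+b}$, which is about $(|G|n/\tau)^{1/\theta}|G|^{-h}$. The full proof is in Appendix A. ∎

### 3.2 Tolerating unknown corruption and unknown bias

By Lemma 1, a pass behaves like ideal subsampling over $N$ rounds with total corruption $B$. We run passes in epochs of doubling length, and estimate each arm to an accuracy comparable to its estimated gap.

> **Algorithm 2: Gated Exploration**
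>
> Set $\widetilde\mu^0(a)=0$ for all $a$. For epochs $m=1,2,\dots$, until the horizon is reached:
>
> 1. Set $N_m=2^{m-1}(LK+JR)$. Let the leader be an arm maximizing $\widetilde\mu^{m-1}$, and let $g_m(a)=\max_{a'}\widetilde\mu^{m-1}(a')-\widetilde\mu^{m-1}(a)$.
> 2. Let $x_m>0$ solve
> $$\sum_a\frac{L}{(g_m(a)+x)^2}+\frac{JR}{x}=N_m. \tag{2}$$
> 3. Round each $g_m(a)+x_m$ up to a power of two, and group the arms by the rounded value $\epsilon$.
> 4. For each group $G$, repeat until $G$ is empty: run Pass$(G,\epsilon,N_m,\text{leader})$, store the returned means in $\widetilde\mu^m$, and remove those arms from $G$.
> 5. If the epoch has lasted fewer than $N_m$ rounds, play the leader until it has lasted $\lceil N_m\rceil$.

The left side of (2) decreases from infinity and is at most $N_1$ at $x=1$. Hence $x_m\le1$ and $\epsilon\le2$.

**Theorem 1.** *Algorithm 2 uses none of $C$, $\alpha$ and $\beta$. On every $C$-corrupted instance, with probability at least $1-\delta$, both its regret and its total gap are*
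$$O\left(H\log T\log\frac{KT}{\delta}+R\log^3T+R\left(\frac{1600\,K^{1-h}C}{R}\right)^{\theta}\log^4T\right),$$
*where the implied constant is absolute.*

*Proof sketch.* By induction, the estimated gaps in epoch $m$ are correct up to a constant factor, except for gaps below about $(LH+JR+B)/N_m$. Arms with larger gaps are sampled rarely. Arms with smaller gaps cost little even if they are played throughout the epoch. The full proof is in Appendix B. ∎

Taking $R=K/\log_2T$ and using $h\theta\ge1$ gives regret
$$O\big(H\log T\log(KT/\delta)\big)+\widetilde O(C^\theta).$$
The first term is the stochastic guarantee of [LMP18]. The second has no factor depending on $K$ or on the gaps.

## 4 The lower bound

Let $\mathcal I_0$ be the Bernoulli instance in which arm $K$ has mean $\frac12$ and the other $K'=K-1$ arms have mean $\frac12-\Delta$.

**Theorem 2.** *Let $\alpha>\frac12$ and $\Delta>0$, and assume one of the following:*

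*(a) $\beta=1-\alpha$, $K=2$ and $\Delta\le\frac18$;*

*(b) $\beta>1-\alpha$ and $\Delta\le\frac14\big(1-\frac{1-\alpha}{\beta}\big)$.*

*Let $R\ge1/\Delta$. Consider an algorithm whose pseudo-regret on the uncorrupted instance $\mathcal I_0$ is at most $R$ for every choice of $\beta$-balanced coins. For any $C$, which the algorithm may know, let*
$$X=\min\left\{\Delta T,\;R\left(\frac{(K-1)^{1-h}\,C}{40R}\right)^{\theta}\right\}.$$
*If $X\ge40R$, there is a $C$-corrupted instance with $\Delta_{\min}=\Delta$ on which the regret is at least $X/8-C$ with probability at least $\frac34$. The pseudo-regret on this instance is also at least $X/8-C$.*

Suppose the second term attains the minimum. Then $X/8-C\ge X/16$ as soon as $K^{1-h}C/R$ exceeds a constant depending on $\theta$. For $R\ge K/\Delta$, Theorems 1 and 2 therefore match up to logarithmic factors. Section 5 covers the remaining case, $\beta=1-\alpha$ with $K>2$.

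To hide an arm, the adversary flags a few rounds and corrupts only those. The next definition lists what she needs from the flags.

**Definition.** Let $E_1,\dots,E_{K'}\subseteq\{0,1\}^d$ be disjoint, with union $E$. A *$\phi$-cover* consists of a $\beta$-balanced distribution $P$ and measures $F_1,\dots,F_{K'}$ such that:

1. $F_j$ and $P-F_j$ are nonnegative and $(1-\alpha)$-balanced for each $j$;
2. $F_j(\omega)=\phi P(\omega)$ for each $j$ and every $\omega\in E_j$;
3. $\sum_j|F_j|\le2\phi\,(K')^{h}P(E)^{s}$.

Here $E_j$ is the event that arm $j$ is played, and $F_j$ is the flagged part of $P$. Condition 1 makes the flag legal. Condition 2 says that a pull of arm $j$ is flagged with the same probability whichever coins produced it. Condition 3 says that flags are rare when exploration is rare. The distribution $P$ does not depend on $j$, so the coins do not reveal the target.

**Lemma 3.** *Let $\beta=1-\alpha<\frac12$. For every $E\subseteq\{0,1\}^d$ there are $\beta$-balanced distributions $U$ and $D$ with*
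$$D(\omega)=U(E)^{\theta-1}\,U(\omega)\qquad\text{for all }\omega\in E.$$
*Consequently, every single event has a $\frac12$-cover.*

**Lemma 4.** *Let $\beta>1-\alpha$. Every family of disjoint events has a $\phi$-cover with $\phi=1-(1-\alpha)/\beta$.*

*Proof sketch of Theorem 2.* Raise the mean of arm $j$ to $\frac12+\Delta$. In flagged rounds, erase just enough of its rewards that the learner's coins and observations have exactly their law under $\mathcal I_0$. The learner then explores at most $R/\Delta$ times in expectation. By condition 3, for some $j$ the cost of continuing for $T_0$ rounds is $O(K^{h-1}R^s(\Delta T_0)^{1/\theta})$, while the regret is of order $\Delta T_0$. Appendix C proves the theorem and both lemmas. ∎

## 5 Extensions

**Known corruption.** A learner that knows $C$ can ignore its coins and pay order $KC$, using enlarged confidence intervals [LMP18, W+24]. With ideal coins it pays $O(C)$. Imperfect coins give every power of $K$ in between.

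**Corollary 1.** *Let $\alpha>\frac12$ and $\Delta=(2\alpha-1)/4$, with any admissible $\beta$. Suppose that $(K-1)^{1-h}\ge1600$ and $K/\Delta\le K^{1-h}C\le\Delta T$. Then the minimax pseudo-regret over $C$-corrupted instances with $\Delta_{\min}\ge\Delta$ is $\widetilde\Theta(K^{1-h}C)$.*

*Proof.* For the upper bound, apply Theorem 1 with $R=K^{1-h}C\ge H$ and $\delta=1/T$.

An adversary that is legal for $\beta=\frac12$ is legal for every $\beta$, so for the lower bound we may take $\beta=\frac12$. Let $R=(K-1)^{1-h}C/1600$, so that $R\ge C\ge1/\Delta$. Either the pseudo-regret on $\mathcal I_0$ exceeds $R$, or Theorem 2(b) applies with $X\ge40R$. In the latter case the pseudo-regret is at least $5R-C\ge R$. ∎

**Many arms with biased coins.** Let $\beta=1-\alpha<\frac12$ and $\Delta\le1/(8\ln T)$. For large $T$, apply Theorem 2(b) with $\beta'=\beta e^{1/\ln T}\le\frac12$, which only restricts the adversary. The exponent decreases by $1/(\ln T\cdot\ln(1/\alpha))$. If the ratio being raised to this exponent exceeds $T$, then $X=\Delta T$ in both cases. Otherwise $X$ decreases by a factor of at most $e^{1/\ln(1/\alpha)}$. Thus (1) is also tight for biased coins and any $K$, on instances with gaps of order $1/\log T$.

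**How good the coins must be.** Take two arms and biased coins with $\gamma=\gamma(T)\le0.1$. Then $\theta<2$ and $\theta-1=\Theta(\gamma)$. A guarantee of $(H+C)\cdot\mathrm{polylog}(T)$ is achievable if and only if
$$\gamma=O\left(\frac{\log\log T}{\log T}\right).$$
Under this condition, $C^{\theta-1}\le T^{\theta-1}$ is polylogarithmic and Theorem 1 applies. Otherwise, use Theorem 2(a) with $\Delta=\frac18$, $C=T^{1/4}$ and polylogarithmic $R$. It gives $X/C=(C/40R)^{\theta-1}/40$, which no power of $\log T$ bounds.

**Uncorrupted objective.** Both theorems hold when regret is measured on the stochastic rewards, since the proofs bound that quantity first. The term $-C$ in Theorem 2 then disappears.

**Secret randomness.** The lower bound relies on the assumption, inherited from [LMP18], that earlier randomness is known to the adversary. It does not cover a learner who can keep a secret seed across rounds. We leave that variant open, along with the exact logarithmic factors in (1).

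## A Supplementary material on Section 3.1

**Proof of Lemma 1.** Let $S=|G|n$. The pass records at most $S$ samples, and $S\ge R/\epsilon$ and $S\ge L/4$. All sums below are over the rounds of the pass.

*The gate stays long.* Let $k^\star$ be the largest $k\in\{1,\dots,J\}$ with $\tau\beta^k\ge2S$, if there is one. Each $P^t$ is $\beta$-balanced, so a gate of length $k^\star$ opens with probability at least $\beta^{k^\star}$ given all earlier rounds. If the pass continues to a shorter gate, this gate opened fewer than $S$ times in $\tau$ rounds. By comparison with a binomial variable and the Chernoff bound, this has probability at most $e^{-S/4}\le e^{-\ell}$.

Outside this event, every gate length $k$ that is used satisfies $\tau\beta^{k+1}<2S$. For $k<J$ this follows from the choice of $k^\star$, or from its nonexistence. For $k=J$ it follows from $\tau\le T\le2^J$. Since $N/J^3\le\tau+1$, we obtain $\beta^{k+1}\le3J^3S/N$.

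Now $\alpha^k\le2\alpha^{k+1}=2(\beta^{k+1})^{1/\theta}$. Also $2^b\ge|G|/4$, so $\alpha^b=2^{-bh}\le4|G|^{-h}$. Throughout the pass, therefore,
$$\alpha^{k+b}\le8\,(3J^3S/N)^{1/\theta}\,|G|^{-h}. \tag{3}$$

*Recorded corruption.* Fix $a\in G$. Let $I_t$ indicate that round $t$ records a sample of $a$, and let $k_t$ be the gate length in that round. At most one string of $k_t+b$ coins gives $I_t=1$. Given everything that precedes the toss, including $c^t$, this string has probability at most $\pi_t=\alpha^{k_t+b}$.

Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\sum_t(c^tI_t-2c^t\pi_t)\big)$ is a supermartingale. So, except with probability $e^{-\ell}$,
$$\sum_tc^tI_t\le2\sum_tc^t\pi_t+\ell. \tag{4}$$

*Noise.* Given the past and the selected component, $I_t$ is independent of $r^t_{\mathcal S}(a)$. By Hoeffding's lemma,
$$\exp\Big(\sum_tI_t\big[\eta\,(r^t_{\mathcal S}(a)-\mu(a))-\eta^2/8\big]\Big)$$
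is a supermartingale for every real $\eta$. Take $\eta=\pm\sqrt{8\ell/n}$. Except with probability $2e^{-\ell}$, if $a$ becomes full then the mean of its $n$ stochastic rewards is within $\sqrt{\ell/(2n)}$ of $\mu(a)$.

*Combining the bounds.* The failure probabilities sum to at most $(3K+1)e^{-\ell}$. By (3), (4) and $1/n=|G|/S$, every returned mean has error at most
$$\sqrt{\frac{\ell}{2n}}+\frac\ell n+16\,C\,|G|^{1-h}\left(\frac{3J^3}{N}\right)^{1/\theta}S^{-s}.$$
Since $n\ge5000\ell/\epsilon^2$ and $\epsilon\le2$, the first two terms sum to at most $0.0104\,\epsilon$. Since $|G|\le K$ and $S\ge R/\epsilon$, the third is at most
$$\left(\frac{\epsilon}{100}\right)^{s}\left(\frac BN\right)^{1-s}\le\frac{\epsilon}{100}+\frac BN .$$
Finally, $0.0204<1/48$. ∎

## B Supplementary material on Section 3.2

We first relate the total gap to the realized rewards. Let $Y=\sum_t\big(r^t_{\mathcal S}(a^\star)-r^t_{\mathcal S}(a^t)\big)$.

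**Lemma 2.** *For every algorithm and adversary, $\mathbb EY=\mathbb E\Gamma$. For every $z>0$, each of the inequalities*
$$Y\le\tfrac32\Gamma+z/\Delta_{\min},\qquad Y\ge\tfrac12\Gamma-z/\Delta_{\min}$$
*holds with probability at least $1-e^{-z}$.*

*Proof.* Given the earlier rounds and $a^t$, the $t$-th term of $Y$ lies in $[-1,1]$ and has mean $\Delta(a^t)$. It vanishes when $a^t=a^\star$. Let $V\le\Gamma/\Delta_{\min}$ be the number of suboptimal pulls. Hoeffding's lemma gives $\mathbb E\exp\big(\eta(Y-\Gamma)-\eta^2V/2\big)\le1$. Apply Markov's inequality with $\eta=\pm\Delta_{\min}$. ∎

**Proof of Theorem 1.**

*Lengths of epochs.* A completed epoch has $N_m\le T$, so at most $J$ epochs start. Epoch 1 has a single group. Any later epoch that starts has $x_m\ge JR/N_m\ge1/(2T)$, and hence at most $J$ groups.

Each pass at least halves its group, so a group needs at most $J$ passes. A pass on a set $G$ records at most $|G|n\le2L|G|/\epsilon^2+2R/\epsilon$ samples. A group that starts as $G_0$ therefore records at most
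$$4L|G_0|/\epsilon^2+2JR/\epsilon \tag{5}$$
samples. The values $\epsilon$ are distinct powers of two that are at least $x_m$, so their reciprocals sum to at most $2/x_m$. By (2), the sum of (5) over the groups is at most $4N_m$. Gates are closed in at most $J^3\tau\le N_m$ rounds. Thus epoch $m$ lasts at most $5N_m$ rounds.

*Accuracy of the estimated gaps.* At most $T$ passes start. Except with probability $T(3K+1)e^{-\ell}$, the conclusion of Lemma 1 holds for all of those with $N_m\le T$, and so in all completed epochs. Assume this, and define
$$W=17LH+JR+16B,\qquad y_m=\max\{W/N_m,\;\Delta_{\min}/4\}.$$
Note that $y_m\le2y_{m+1}$ and $1/y_m\le4H$. We claim that in every epoch that starts,
$$|g_m(a)-\Delta(a)|\le\tfrac12\big(\Delta(a)+y_m\big)\qquad\text{for all }a. \tag{6}$$

For $m=1$ we have $g_1=0$. Also $H\ge K-1$ gives $W\ge N_1$ and $y_1\ge1$, so (6) holds.

Assume (6) for a completed epoch $m$. Then $g_m(a)+y_m\ge\frac12(\Delta(a)+y_m)$. For $a\ne a^\star$ we use $(\Delta(a)+y_m)^2\ge4\Delta(a)y_m$. The left side of (2) at $x=y_m$ is then at most
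$$\frac{LH}{y_m}+\frac{4L}{y_m^2}+\frac{JR}{y_m}\le\frac W{y_m}\le N_m .$$
Hence $x_m\le y_m$. The accuracy used for arm $a$ thus satisfies
$$\epsilon\le2\big(g_m(a)+x_m\big)\le3\big(\Delta(a)+y_m\big).$$
Since $B/N_m\le y_m/16$, Lemma 1 gives
$$|\widetilde\mu^m(a)-\mu(a)|\le\tfrac18\big(\Delta(a)+y_m\big).$$
So every estimate is at most $\mu(a^\star)+y_m/8$, and the estimate of $a^\star$ is at least $\mu(a^\star)-y_m/8$. It follows that
$$|g_{m+1}(a)-\Delta(a)|\le\frac{\Delta(a)}8+\frac{y_m}4\le\frac{\Delta(a)}8+\frac{y_{m+1}}2,$$
which proves (6) for $m+1$.

*Total gap of an epoch.* By (6), $\Delta(a)\le2g_m(a)+y_m$.

Consider first a group with $\epsilon\ge y_m$. Its arms have gaps at most $3\epsilon$, so by (5) its recorded samples contribute at most $12L|G_0|/\epsilon+6JR$ to $\Gamma$. For a suboptimal arm $a$ of the group we have $1/\epsilon\le3/\Delta(a)$. For $a^\star$ we use $1/\epsilon\le4H$. All such groups together contribute at most $84LH+6J^2R$.

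Every other round plays the leader or an arm of a group with $\epsilon<y_m$. That arm has gap at most $3y_m$. If it is suboptimal, then $y_m\ge\Delta_{\min}/3$, which forces $y_m=W/N_m$. These rounds contribute at most $5N_m\cdot3W/N_m=15W$.

Summing over the epochs gives
$$\Gamma=O(JLH+J^3R+JB),$$
which is the claimed bound.

*Regret.* For each $a\ne a^\star$, Hoeffding's inequality shows that, except with probability $e^{-\ell}$,
$$\sum_t\big(r^t_{\mathcal S}(a)-r^t_{\mathcal S}(a^\star)\big)\le\sqrt{2T\ell}-T\Delta(a)\le\frac{\ell}{2\Delta(a)} .$$
Together with Lemma 2 for $z=\ell$, this bounds the regret on the stochastic rewards by $\frac32(\Gamma+\ell H)$. Corruption adds at most $2C$, and $C\le R+R(C/R)^\theta\le R+B$. The total failure probability is at most $(T(3K+1)+K)e^{-\ell}\le\delta$. ∎

## C Supplementary material on Section 4

For measures $M^0,M^1$ on $\{0,1\}^{d-1}$, let $M^0\oplus M^1$ be the measure on $\{0,1\}^d$ that equals $M^i$ on the strings with first bit $i$. If both parts are $v$-balanced, only the condition at the empty prefix needs checking.

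**Proof of Lemma 3.** We use induction on $d$. The claim is trivial if $d=0$ or $E$ is empty. Otherwise, apply it to the two halves of $E$ to obtain $U^i$ and $D^i$. Let $u_i$ be the $U^i$-probability of half $i$ of $E$. By symmetry assume $u_0\ge u_1$. Balanced distributions have full support, so $u_0>0$. Set
$$U=\alpha U^0\oplus\beta U^1,\qquad u=U(E)=\alpha u_0+\beta u_1,\qquad w=\alpha\,(u/u_0)^{\theta-1}.$$
Since $\alpha\le u/u_0\le1$ and $\alpha^\theta=\beta$, we have $w\in[\beta,\alpha]$.

We take $D=wD^0\oplus(1-w)D'$, where $D'$ is a convex combination of $D^1$ and $U^1$. Then $U$ and $D$ are $\beta$-balanced. On half $0$ of $E$,
$$D=w\,u_0^{\theta-1}U^0=u^{\theta-1}U .$$

On half $1$ of $E$, the choice of $D'$ can make $D'/U^1$ equal to any constant in $[u_1^{\theta-1},1]$. The constant we need is $\beta u^{\theta-1}/(1-w)$. It is at most $1$, because $1-w\ge\beta$. The lower constraint is trivial if $u_1=0$, and otherwise it is equivalent to
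$$\alpha\,u_0^{1-\theta}+\beta\,u_1^{1-\theta}\ge u^{1-\theta}.$$
This is Jensen's inequality for the convex function $z\mapsto z^{1-\theta}$. The induction is complete.

For the cover, let $\lambda=U(E)^{\theta-1}\le1$ and set
$$P=\frac{\lambda U+D}{1+\lambda},\qquad F_1=\frac{\lambda U}{1+\lambda}.$$
Condition 1 is clear, and $F_1=P/2$ on $E$. Finally, $P(E)=2U(E)^\theta/(1+\lambda)\ge U(E)^\theta$. Hence $|F_1|\le\lambda\le P(E)^s$, which is condition 3. ∎

**Proof of Lemma 4.** Let $q=1/(1-h)$. Then $\alpha^{-q}=2^{q-1}$, and $h\theta\ge1$ gives $sq\ge1$. We prove the following by induction on $d$.

*Claim.* There are a $\beta$-balanced distribution $P$ and $(1-\alpha)$-balanced measures $M_j\le P$ such that $M_j=P$ on $E_j$ and
$$\sum_j|M_j|^q\le P(E)^{sq}.$$

If $E$ is empty, take $P$ uniform and all $M_j=0$. If $d=0$ and $E$ is nonempty, exactly one $E_j$ is nonempty. Take $M_j=P$ for that index and $0$ for the others.

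Otherwise, obtain $P^i$ and $M^i_j$ for the two halves. Let $p_i$ be the $P^i$-probability of half $i$ of $E$. By symmetry assume $p_0\ge p_1$, so that $p_0>0$. Set
$$w=\max\left\{\beta,\;\frac{p_1^s}{p_0^s+p_1^s}\right\}\in[\beta,\tfrac12],\qquad P=wP^0\oplus(1-w)P^1 .$$

*Constructing $M_j$.* Start from $wM^0_j\oplus(1-w)M^1_j$, and call the masses of its halves $\xi_j$ and $\zeta_j$. Suppose one half has less than $(1-\alpha)/\alpha$ times the mass of the other. On that half, take a convex combination with the restriction of $P$, so that the ratio becomes exactly $(1-\alpha)/\alpha$. This is possible because the ratio for $P$ itself is at least $(1-\alpha)/\alpha$, and the other half is dominated by $P$.

The resulting measure $M_j$ is $(1-\alpha)$-balanced, is at most $P$, and equals $P$ on $E_j$. Its mass is
$$|M_j|=\max\{\xi_j+\zeta_j,\;\xi_j/\alpha,\;\zeta_j/\alpha\}.$$
Since $\alpha^{-q}=2^{q-1}$, in all three cases $|M_j|^q\le\alpha^{-q}(\xi_j^q+\zeta_j^q)$.

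*Bounding the masses.* Summing over $j$ and using the induction hypothesis gives $\sum_j|M_j|^q\le\Phi(p_1)^{sq}$, where
$$\Phi(z)=\Big[\alpha^{-q}\big(w^qp_0^{sq}+(1-w)^qz^{sq}\big)\Big]^{1/(sq)} .$$
As $P(E)=wp_0+(1-w)p_1$, it suffices to prove
$$\Phi(z)\le wp_0+(1-w)z \tag{7}$$
at $z=p_1$.

Let $z_0$ solve $(1-w)z_0^s=wp_0^s$. By concavity of $z\mapsto z^s$,
$$\Phi(z_0)^s=2wp_0^s=wp_0^s+(1-w)z_0^s\le\big(wp_0+(1-w)z_0\big)^s,$$
so (7) holds at $z_0$. If $w>\beta$, then $p_1=z_0$ and we are done. If $w=\beta$, then $p_1\in[0,z_0]$. In that case (7) also holds at $0$, because $\Phi(0)=(\beta/\alpha)^{1/s}p_0=\beta p_0$. Since $sq\ge1$, the function $\Phi$ is convex, so (7) holds on all of $[0,z_0]$. This proves the claim.

*The cover.* Set $F_j=\phi M_j$, which gives condition 2. The measure $P-F_j$ lies between $(1-\phi)P$ and $P$. It is therefore $(1-\phi)\beta$-balanced, and $(1-\phi)\beta=1-\alpha$. This gives condition 1. By Hölder's inequality,
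$$\sum_j|F_j|\le\phi\,(K')^{1-1/q}P(E)^s=\phi\,(K')^hP(E)^s,$$
which gives condition 3. ∎

**Proof of Theorem 2.** For each rule $f$, fix a $\phi$-cover of the events $E_j=f^{-1}(j)$, $j\le K'$. We use Lemma 3 in case (a) and Lemma 4 in case (b). In both cases $\Delta\le\phi/4$. Write $P^t$ and $F^t_j$ for the cover of $f^t$, and let $p_t$ be the $P^t$-probability of playing an arm other than $K$. These are all functions of the learner's *view*, meaning its past coins and observed rewards.

Let $T_0=\lfloor X/\Delta\rfloor\le T$. Since $X\ge40/\Delta$, we have $0.99X\le\Delta T_0\le X$.

**Step 1: the uncorrupted run.** Run the algorithm on $\mathcal I_0$, with no corruption and with coins drawn from $P^t$. Write $\mathbb E_0$ for expectation in this run. By hypothesis,
$$\sum_{t\le T}\mathbb E_0\,p_t\le R/\Delta. \tag{8}$$

**Step 2: the attack.** For $j\le K'$, let $\mathcal I_j$ be $\mathcal I_0$ with the mean of arm $j$ raised to $\frac12+\Delta$. In each round $t\le T_0$, the adversary splits $P^t$ into the components $F^t_j$ and $P^t-F^t_j$, each normalized and weighted by its mass. This is legal by condition 1. Call the round *flagged* if the first component is selected.

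In a flagged round with $r^t_{\mathcal S}(j)=1$, she changes this reward to $0$ with probability
$$\rho=\frac{2\Delta}{\phi\,(\frac12+\Delta)}\le1 .$$
She changes nothing else. After round $T_0$ she uses uniform coins and no corruption. We impose the budget in Step 5.

**Step 3: the attack is invisible.** Condition on all rounds before $t\le T_0$. The coins have law $P^t$. If they select an arm other than $j$, its reward has the same law as in $\mathcal I_0$. Given any particular coins $\omega\in E_j$, the round is flagged with probability exactly $\phi$, by condition 2. The observed reward is then Bernoulli with mean
$$(\tfrac12+\Delta)(1-\phi\rho)=\tfrac12-\Delta .$$
By induction on $t$, the learner's view through round $T_0$ has the same law as in Step 1, for every $j$.

**Step 4: some arm is cheap to hide.** Given the past, the expected corruption in round $t$ is $|F^t_j|\,(\frac12+\Delta)\rho=2\Delta|F^t_j|/\phi$. By Step 3, we may compute its mean under $\mathbb E_0$. Average over $j$, and apply condition 3, Jensen's inequality and (8):
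$$\begin{aligned}
\frac1{K'}\sum_j\sum_{t\le T_0}\frac{2\Delta}{\phi}\,\mathbb E_0|F^t_j|
&\le4\Delta\,(K')^{h-1}\sum_{t\le T_0}\mathbb E_0\,p_t^{\,s}\\
&\le4\Delta\,(K')^{h-1}\,T_0^{1/\theta}(R/\Delta)^{s}\\
&\le4\,(K')^{h-1}R\,(X/R)^{1/\theta}\;\le\;C/10 .
\end{aligned}$$
Fix an arm $j$ whose attack has expected total corruption at most $C/10$.

**Step 5: enforcing the budget.** The actual adversary follows this attack, but stops changing rewards when one more change would exceed $C$. The resulting instance is $C$-corrupted. Couple it with the unrestricted attack. By Markov's inequality, the two runs coincide with probability at least $0.9$.

**Step 6: the regret.** By Step 3 and (8), in the unrestricted attack arm $K$ is played in fewer than half of the first $T_0$ rounds with probability at most $2R/(\Delta T_0)<0.06$. Arm $K$ has gap $\Delta$ in $\mathcal I_j$. So in the actual run, with probability at least $0.84$,
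$$\Gamma\ge\Delta T_0/2\ge0.49X .$$
In particular, $\mathbb EY=\mathbb E\Gamma\ge X/8$.

Now apply Lemma 2 with $z=3$, and use $1/\Delta\le R\le X/40$. With probability at least $0.84-e^{-3}>\frac34$,
$$Y\ge0.245X-3X/40\ge X/8 .$$
The adversary only lowers rewards, by at most $C$ in total. Hence
$$\sum_t\big(r^t(j)-r^t(a^t)\big)\ge Y-C,$$
which gives both claims. ∎
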